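# Coupled Random Walks Explore Faster: One Logarithm per Walker

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Monte Carlo schemes on graphs correlate several walkers while keeping each one an exact simple random walk. They are motivated by the expectation that a correlated ensemble explores better. We determine how large this effect can be, measuring exploration by the cover time. On the $N$-node torus in any dimension $d\ge3$, the best coupling of a fixed number $m$ of walkers has cover time $\Theta(N\log^{(m)}N)$, where $\log^{(m)}$ is the $m$-fold iterated logarithm. Covering in linear time takes $(1-o(1))\log^*N$ coupled walkers, compared with order $\log N$ independent ones. On every graph, two coupled walkers cover in time $O(t_{\rm hit}\log(t_{\rm mix}\log N))$. These gains require looking ahead: on tori and expanders, every step-by-step scheme, including repelling random walks, needs order $(N/m)\log N$ steps. Our main tool is a version of the Lovász local lemma for couplings.

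## 1 Introduction and related work

Random walks are a standard way to sample a graph. An estimator that averages over walks stays unbiased under any coupling that preserves the law of each walk, so we are free to design the dependence between them. Reid et al. (2024) use this freedom in their *repelling random walks*, where walkers sharing a node choose neighbours without replacement. They prove variance bounds for a variant that repels only at the first step. They attribute the empirical success of the full scheme to better exploration of the graph.

This suggests a basic question. **If each walker must remain a simple random walk, how much better can the ensemble explore?** The usual measure of exploration is the cover time, the number of steps until every node has been seen. On a well-connected graph, each walker misses a constant fraction of the nodes in linear time, and no coupling changes this. A coupling can only arrange that different walkers miss different nodes. The missed sets have a strongly correlated geometry, so it is unclear how far they can be separated.

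Our main result answers the question on the torus $\mathbb Z_L^d$, with $d\ge3$ and $N=L^d$. For each fixed $m$, the optimal cover time has order

$$N\,\underbrace{\log\log\cdots\log}_{m\text{ times}}N .$$

The lower bound holds for all couplings. We also give a bound for two walkers on arbitrary graphs, and show that on some trees no fixed number of walkers gains more than a constant factor.

| Ensemble on $\mathbb Z_L^d$, $d\ge3$ | Cover time, $m$ fixed | Walkers needed for time $O(N)$ |
|---|---|---|
| Independent | $\Theta(N\log N)$ | $\Theta(\log N)$ |
| Repelling, or any stepwise scheme (Theorem 2.3) | $\Omega(N\log N)$ | $\Omega(\log N)$ |
| Optimal (Theorem 5.1) | $\Theta(N\log^{(m)}N)$ | $(1-o(1))\log^*N$ |

**Related work:** A single walk needs at least $(1-o(1))N\log N$ steps to cover any graph (Feige, 1995), and at most $O(t_{\rm hit}\log N)$ (Matthews, 1988). Independent ensembles are studied by Alon et al. (2011), Hermon and Sousi (2021) and Rivera et al. (2021). The last paper shows that independent stationary walkers need $\Omega(N\log N)$ steps in total on every graph. Faster covering is possible by changing the law of the walk, for example by steering (Bukh and Dubroff, 2026) or self-avoidance (Ding and Anantharam, 2026). Couplings that preserve the law have been designed to reduce variance (Craiu and Meng, 2005; Reid et al., 2025) and to prevent collisions (Angel et al., 2013). We know of no earlier result in which such a coupling changes the order of the cover time on tori or expanders.

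Covering a set by a few arbitrarily coupled copies of a *product* measure is the theme of the discrete convexity problem of Talagrand (2010), whose fractional version was proved by Li (2026). Ours is a question of the same kind for ranges of walks, though we do not use those results. Our local lemma combines the induction of Erdős and Lovász (1975) with the independent-noise device of Liggett et al. (1997). The lower bound uses excursions across annuli, a standard tool for cover times (see Dembo et al., 2004).

**Sec. 2** defines the problem and bounds stepwise schemes. **Sec. 3** presents the local lemma, which is then applied to arbitrary graphs (**Sec. 4**) and to tori (**Sec. 5**). Complete proofs are in the appendices.

## 2 Ensembles and their cover times

Let $\mathcal G(\mathcal N,\mathcal E)$ be a connected simple graph with $N\ge3$ nodes. Write $\mathbf P$ for the transition matrix of the simple random walk, $\pi$ for its stationary law and $t_{\rm hit}$ for its largest expected hitting time. The *lazy* walk has matrix $\bar{\mathbf P}=(\mathbf I+\mathbf P)/2$. Let $t_{\rm mix}$ be the least $t$ such that

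$$|\bar{\mathbf P}^t(x,y)/\pi(y)-1|\le\tfrac12\quad\text{for all }x,y .$$

Set $\log^{(0)}N=N$ and $\log^{(j+1)}N=\max\{1,\log\log^{(j)}N\}$. Let $\log^*N$ be the least $j$ with $\log^{(j)}N=1$.

**Definition 2.1 (Optimal cover time).** An *ensemble* out of a node $o$ is any joint law of $m$ paths $X^1,\dots,X^m$, each of which is a simple random walk from $o$. Let $\tau_{\rm cov}$ be the first time by which every node has been visited by some walker. Define

$$\mathcal C_m(\mathcal G):=\max_o\ \inf_{\text{ensembles out of }o}\mathbb E\,\tau_{\rm cov}.$$

**Definition 2.2 (Stepwise ensembles).** An ensemble is *stepwise* if it is adapted to a filtration $(\mathcal H_t)$ such that, given $\mathcal H_t$, each $X^i_{t+1}$ has law $\mathbf P(X_t^i,\cdot)$.

Such couplings are also called co-adapted. Independent and repelling walks are both stepwise. So is any scheme that correlates the next moves using the whole graph and the whole joint history, provided each move stays uniform given that history.

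**Theorem 2.3 (Stepwise ensembles keep the logarithm).** *On any graph, every stepwise ensemble satisfies*

$$\mathbb E\,\tau_{\rm cov}\ \ge\ \frac{N}{8m}\log_2\frac{N}{128\,m\,t_{\rm mix}} .$$

The proof is in App. A.2. When $t_{\rm mix}\le N^{1-\Omega(1)}$, a fixed number of stepwise walkers therefore needs order $N\log N$ steps. To do better we must couple whole trajectories.

## 3 A local lemma for couplings

The Lovász local lemma says that rare, locally dependent bad events can all be avoided. Conditioning on their absence would change the law of a walker. We instead let the bad events occur with their usual joint law, and place them at different sites for different walkers.

**Theorem 3.1 (Local lemma for couplings).** *Let $\Gamma$ be a finite graph on a set $V$, with closed neighbourhoods of size at most $D$. Let $V_1,\dots,V_m\subseteq V$, with each $v$ in at most $s$ of these sets. For each $i$, let $\mu_i$ be a probability measure on a finite set, carrying events $(B^i_v)_{v\in V_i}$. Suppose that $B_v^i$ is independent of the $\sigma$-algebra generated by $\{B^i_w:\operatorname{dist}_\Gamma(v,w)>1\}$, and that*

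$$\mu_i(B_v^i)\le(24\,sD^4)^{-2}.$$

*Then there is a coupling of $\mu_1,\dots,\mu_m$ under which, almost surely, for every $v$ at most one of the events $B^i_v$ occurs.*

The polynomial dependence on $D$ is what we need. Dominating the set of bad sites by a sparse Bernoulli set would require probabilities exponentially small in $D$, because $D$ of the events may coincide.

**Proof sketch:** We show that each set of bad sites lies within distance 2 of a sparse Bernoulli set. We then couple these Bernoulli sets so that they are more than distance 4 apart. See App. A.3.

## 4 Application 1: covering arbitrary graphs

On the complete graph, a walk of length $N$ misses about $N/e$ nodes. By symmetry, two such walks can be coupled to miss disjoint sets with high probability. Theorem 3.1 gives a related conclusion without any symmetry.

**Theorem 4.1 (Two walkers on any graph).** *There is an absolute constant $C$ such that*

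$$\mathcal C_2(\mathcal G)\le C\,t_{\rm hit}\log(2\,t_{\rm mix}\log N).$$

Regular expanders and hypercubes have $t_{\rm hit}=O(N)$ and polylogarithmic mixing time. Two coupled walkers thus cover them in $O(N\log\log N)$ steps, whereas two repelling walkers need $\Omega(N\log N)$. The speed-up from adding one walker is unbounded.

The dependence on the graph cannot be removed.

**Theorem 4.2 (Trees that resist coupling).** *For every $m$ there are arbitrarily large trees with*

$$\mathcal C_m\ge100^{-m}\,t_{\rm hit}\log N .$$

These trees have $t_{\rm mix}=O(mN)$, so for $m=2$ they attain the bound of Theorem 4.1 up to a constant. The proofs are in Apps A.4 and A.5.

## 5 Application 2: covering tori

**Theorem 5.1 (One logarithm per walker).** *For each $d\ge3$ there is a constant $C=C(d)$ such that, for all $m\ge1$ and $L\ge3$, with $N=L^d$,*

$$(Cm)^{-m}\,N\log^{(m)}N\ \le\ \mathcal C_m(\mathbb Z_L^d)\ \le\ C\,N\log^{(m)}N .$$

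**Proof sketch:** For the upper bound, we reveal the paths on successively finer time grids. Each spacing is polylogarithmic in the previous one. At every stage we track whether a walker can still expect to visit a given node. After the first refinement, with high probability, every walker can expect to visit every node. At each later refinement, Theorem 3.1 ensures that a node loses at most one walker. We can therefore afford $m-1$ further refinements, the last of which reveals the whole path.

For the lower bound, the first walker leaves a large ball unvisited. Wherever that ball lies, it contains a much smaller ball that the second walker misses and in which the remaining walkers still behave typically. Each repetition reduces the scale by a logarithm. The argument uses only events that each walker satisfies with high probability, so it applies to every coupling. Full proofs are in Apps A.6 and A.7.

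**Corollary 5.2 (Covering in linear time).** *Fix $d\ge3$ and a constant $C'\ge C(d)$. The least $m$ with $\mathcal C_m(\mathbb Z_L^d)\le C'N$ is $(1-o(1))\log^*N$. Stepwise ensembles need $m=\Omega(\log N)$.*

*Proof.* The choice $m=\log^*N$ suffices. Conversely, $\mathcal C_m\le C'N$ forces $\log^{(m)}N\le C'(Cm)^m$, and hence $\log^*N\le m+\log^*m+O(1)$. The last claim follows from Theorem 2.3, since $t_{\rm mix}=O(N^{2/3})$. ∎

## 6 Conclusion

Correlations can improve exploration by an unbounded factor while every walker remains an exact simple random walk. On tori of dimension at least three, each extra walker adds exactly one iteration of the logarithm. Step-by-step repulsion cannot achieve this.

Our couplings use global conditional probabilities, and we do not claim that they can be sampled efficiently. Finding a practical version is open. So are the optimal order on expanders, where we do not know whether two walkers can cover in linear time, and the dependence on $m$ of the constants in Theorem 5.1.

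## A Appendices

### A.1 Two elementary facts

**Restarting.** Suppose that, from any $m$ starting nodes, some coupling of lazy walks of length $T$ covers $\mathcal G$ with probability at least $1/2$. Then $\mathcal C_m\le2T$.

To see this, concatenate such couplings. Given the past, each walker's next piece is a lazy walk from its current node, so each infinite path is a lazy walk. Deleting its holding steps gives a simple random walk that reaches every node no later.

**Middle thirds.** Let $\ell\ge t_{\rm mix}$ and condition a lazy walk on $X_0=x$, $X_{3\ell}=y$. Relative to the stationary lazy walk, the segment $(X_\ell,\dots,X_{2\ell})$ has density

$$\frac{\bar{\mathbf P}^\ell(x,X_\ell)\,\bar{\mathbf P}^\ell(X_{2\ell},y)}{\pi(X_\ell)\,\bar{\mathbf P}^{3\ell}(x,y)}\ \ge\ \frac16 .\tag{1}$$

### A.2 Proof of Theorem 2.3 (stepwise ensembles keep the logarithm)

Assume that $N>128mt_{\rm mix}$ and $\mathbb E\tau_{\rm cov}<\infty$, as otherwise there is nothing to prove. For $S\subseteq\mathcal N$, put

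$$h=\tfrac12\sum_{t\ge0}\big(\bar{\mathbf P}^t1_S-\pi(S)\big).$$

Since $\bar{\mathbf P}^{t_{\rm mix}}(x,\cdot)\ge\pi/2$, the $t$th summand has absolute value at most $2^{-\lfloor t/t_{\rm mix}\rfloor}$. Hence $\|h\|_\infty\le t_{\rm mix}$. Also $(\mathbf I-\mathbf P)h=1_S-\pi(S)$, so

$$\mathbf Ph(X^i_t)+\sum_{r\le t}\big(1_S(X^i_r)-\pi(S)\big)$$

is an $(\mathcal H_t)$-martingale with bounded increments. For integrable stopping times $\sigma\le\sigma'$, optional stopping gives

$$\mathbb E\big[\text{visits of the ensemble to }S\text{ during }(\sigma,\sigma']\mid\mathcal H_\sigma\big]\le m\big(\pi(S)\,\mathbb E[\sigma'-\sigma\mid\mathcal H_\sigma]+2t_{\rm mix}\big).\tag2$$

This remains true when $S$ is $\mathcal H_\sigma$-measurable.

Let $U_t$ be the set of nodes $v$ with $\pi(v)\le2/N$ that are unvisited at time $t$. Then $|U_0|\ge N/2-1\ge N/4$. Let $\sigma_j$ be the first time that $|U_t|\le2^j$.

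Suppose $16mt_{\rm mix}\le2^j\le N/4$, and take $S=U_{\sigma_j}$. We have $|S|\ge2^j-m$ and $\pi(S)\le2^{j+1}/N$. At least $2^{j-1}-m$ nodes of $S$ are visited during $(\sigma_j,\sigma_{j-1}]$. By (2),

$$\frac{m2^{j+1}}N\,\mathbb E(\sigma_{j-1}-\sigma_j)\ge2^{j-1}-3mt_{\rm mix}\ge2^{j-2}.$$

Each such $j$ contributes at least $N/(8m)$ to $\mathbb E\tau_{\rm cov}$, and there are at least $\log_2(N/(128mt_{\rm mix}))$ of them. ∎

### A.3 Proof of Theorem 3.1 (local lemma for couplings)

Put $\Delta=D^4$, $\varepsilon=1/(8s\Delta)$ and $q=\varepsilon/3$. Every bad event has probability at most $q^2$, and every ball of radius 4 in $\Gamma$ has at most $\Delta$ sites. Fix an order on $V$.

**Step 1: a sparse set close to all bad sites.** Fix $i$ and drop it from the notation for events. Sample $\omega\sim\mu_i$, and independently give each site a coin that shows heads with probability $q$. Build $Y^i\subseteq V_i$ by scanning $V_i$ in order. A site is *free* if no earlier member of $Y^i$ lies within distance 2 of it. Add $v$ to $Y^i$ if it is free and either $B_v$ occurs or its coin shows heads.

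Every $v$ for which $B_v$ occurs is then within distance 2 of $Y^i$. Distinct members of $Y^i$ are at distance at least 3. We claim that

$$\Pr(v\in Y^i\mid\text{the earlier part of }Y^i)\le\varepsilon.\tag3$$

Fix a history of positive probability. It determines the set $W$ of earlier free sites. The conditional law of $\omega$ is $\mu_i$ reweighted by $F_W$, where $F_S=\prod_{w\in S}f_w$ and

$$f_w=\begin{cases}1-1_{B_w}&\text{if }w\notin Y^i,\\ q+(1-q)1_{B_w}&\text{if }w\in Y^i.\end{cases}$$

We show by induction on $|S|$ that, for all $S\subseteq W$ and $u\in V_i$,

$$\mu_i(1_{B_u}F_S)\le2q\,\mu_i(F_S).\tag4$$

Let $S'$ consist of the sites of $S$ at distance more than 1 from $u$. Since $f_w\le1$, independence gives $\mu_i(1_{B_u}F_S)\le q^2\mu_i(F_{S'})$. This proves (4) if $S'=S$.

Otherwise, note that $S\setminus S'$ has at most $D$ sites. At most one of them belongs to $Y^i$, and its factor is at least $q$. The induction hypothesis for $S'$ gives

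$$\mu_i(F_S)\ge q\,\mu_i\Big(F_{S'}\Big(1-\sum_{w\in(S\setminus S')\setminus Y^i}1_{B_w}\Big)\Big)\ge q(1-2qD)\,\mu_i(F_{S'})\ge\frac q2\,\mu_i(F_{S'}).$$

This proves (4). Taking $S=W$, $u=v$ and adding the probability $q$ of heads gives (3).

**Step 2: separated sets.** Let $Z^1,\dots,Z^m$ be independent, where $Z^i$ contains each site of $V_i$ independently with probability $2\varepsilon$. For fixed $i$, put $O=\bigcup_{j\ne i}Z^j$. Call a site *clear* if it is at distance more than 4 from $O$, and let $\widetilde Y^i$ be the set of clear sites of $Z^i$. For $i\ne j$, the sets $\widetilde Y^i$ and $\widetilde Y^j$ are more than distance 4 apart. We claim that, for $v\in V_i$,

$$\Pr(v\in\widetilde Y^i\mid\text{the earlier part of }\widetilde Y^i)\ge\varepsilon.\tag5$$

Before conditioning, sites belong to $O$ independently, each with probability at most $\kappa=2s\varepsilon=1/(4\Delta)$. Conditioning reweights this law by one factor for each earlier $w\in V_i$. The factor is $2\varepsilon1\{w\text{ clear}\}$ if $w\in\widetilde Y^i$, and $1-2\varepsilon1\{w\text{ clear}\}$ otherwise.

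Adding a site $x$ to $O$ changes at most $\Delta$ factors. It multiplies their product by at most $(1-2\varepsilon)^{-\Delta}\le4/3$. The conditional probability that $x\in O$ is therefore at most $\frac43\cdot\frac\kappa{1-\kappa}\le2\kappa$. So $v$ is clear with conditional probability at least $1-2\kappa\Delta=1/2$. The event $v\in Z^i$ is independent of $O$ and the history, which proves (5).

**Step 3: gluing.** By (3) and (5), generating $Y^i$ and $\widetilde Y^i$ site by site from common uniform variables couples them so that $Y^i\subseteq\widetilde Y^i$. Now sample $(\widetilde Y^1,\dots,\widetilde Y^m)$ as in Step 2. For each $i$, sample $Y^i$ given $\widetilde Y^i$ from this coupling, and then sample $\omega_i$ given $Y^i$ from the joint law in Step 1.

Each $\omega_i$ has law $\mu_i$. If $B^i_v$ and $B_v^j$ both occurred with $i\ne j$, then $\widetilde Y^i$ and $\widetilde Y^j$ would both come within distance 2 of $v$. This is impossible. ∎

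### A.4 Proof of Theorem 4.1 (two walkers on any graph)

For the lazy walk, the numbers $\bar{\mathbf P}^t(v,v)/\pi(v)-1$ are nonnegative and nonincreasing in $t$. Their sum is the expected hitting time of $v$ from stationarity (Aldous and Fill, 2002, Lemma 2.11), which is at most $2t_{\rm hit}$. The $t$th term is thus at most $2t_{\rm hit}/(t+1)$. Cauchy–Schwarz in the spectral expansion gives the same bound off the diagonal. Hence $\ell:=t_{\rm mix}\le4t_{\rm hit}$.

Let $Z$ count the visits to $v$ at $\ell$ consecutive times of a stationary lazy walk. Then $\mathbb EZ=\ell\pi(v)$ and $\mathbb EZ^2\le2\ell\pi(v)^2(\ell+2t_{\rm hit})$, so

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\ell}{12t_{\rm hit}} .$$

By (1), a lazy bridge of length $3\ell$ with any endpoints visits $v$ with probability at least $\ell/(72t_{\rm hit})$.

Let $M=\lceil\log N\rceil$, and let $\lambda\ge12$ be an integer chosen below. Run each walker for $\lceil144\lambda t_{\rm hit}/\ell\rceil$ periods of length $3\ell$, generating its path in three stages:

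1. Sample its positions at the ends of the periods.
2. For each period, sample $M$ independent candidate bridges with those endpoints.
3. Independently for each period, select one candidate uniformly.

The result is a lazy walk. Perform the first two stages independently for the two walkers.

For a given walker, the number of candidates that visit $v$ is, given stage 1, a sum of independent indicators with mean at least $2\lambda M$. It is below $\lambda M$ with probability at most $e^{-\lambda M/4}\le N^{-3}$. So with probability at least $1/2$ we can *mark*, for each walker and each $v$, exactly $\lambda M$ candidates that visit $v$. If we cannot, perform stage 3 independently.

Otherwise let $B_v^i$ be the event that walker $i$ selects no candidate marked for $v$. Its probability is at most $e^{-\lambda}$. Join $v$ and $w$ in $\Gamma$ if some walker has marks for both in the same period. Then

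$$D\le2\cdot\lambda M\cdot M(3\ell+1)\le8\lambda M^2\ell .$$

For $\lambda=\lceil C\log(2M\ell)\rceil$ with $C$ large, Theorem 3.1 applies with $s=2$. It couples stage 3 so that every node is visited. The total length is $O(\lambda t_{\rm hit})$, and restarting completes the proof. ∎

### A.5 Proof of Theorem 4.2 (trees that resist coupling)

Let $\lambda$ be a large integer, and put $a_j=40^j\lambda$ and $b_j=\lceil e^{13a_j}\rceil$. Take the tree of depth $m$ in which each node at depth $j<m$ has $b_j$ children. It has at most $e^{a_j}$ nodes at depth $j$. Start the walkers at the root.

For a single walker, the successive exits from a node are independent and uniform. Consider a node at depth $j<m$, write $a=a_j$ and $b=b_j$, and look at its first $10ab$ exits. Each of the following statements fails with probability at most $e^{-2a}$.

1. If $j\ge1$, at least $a$ of these exits lead to the parent.
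2. No child is chosen more than $40a$ times.
3. Some child is never chosen.

The first two follow from Chernoff bounds, with a union bound over children in the second. For the third, each child is missed with probability at least $e^{-11a}$. These events are pairwise negatively correlated, so Chebyshev's inequality applies.

As $\lambda\to\infty$, all three statements hold at all non-leaf nodes with probability tending to 1. On that event, stop the walk after $10a_0b_0$ excursions from the root. By induction on $j\ge1$, a non-leaf node at depth $j$ has been entered from its parent at most $a_j$ times, and so has used at most $10a_jb_j$ exits. Thus *every non-leaf node has an unvisited child*.

An excursion from the root has mean length $\nu=2(N-1)/b_0$. By the commute time identity, the expected time to reach the root from any node is at most $m\nu$. The second moment of the length is therefore $O(m\nu^2)$. By Chebyshev's inequality, the stopped walk has length at least $10\lambda(N-1)$ with probability tending to 1.

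For large $\lambda$, under any coupling, all $m$ walkers have both properties with probability at least $1/2$. Descend from the root, choosing at step $i$ a child missed by walker $i$. The resulting leaf is missed by every walker, so $\mathcal C_m\ge5\lambda(N-1)$. Since $\log N\le2\cdot40^m\lambda$ and $t_{\rm hit}\le4m(N-1)$, the theorem follows. ∎

### A.6 Proof of Theorem 5.1 (upper bound)

From now on, constants depend only on $d$, and distances are Euclidean. We use the standard facts that $t_{\rm mix}=O(L^2)$ and that, for $1\le t=O(L^2)$,

$$\bar{\mathbf P}^t(x,y)\le Ct^{-d/2},\qquad \bar{\mathbf P}^t(x,y)\ge ct^{-d/2}e^{-C|x-y|^2/t}\ \text{ if }|x-y|\le t/d.\tag6$$

These follow by projecting the Gaussian bounds on $\mathbb Z^d$ (Hebisch and Saloff-Coste, 1993).

**Scales.** Let $\ell_0$ be the least power of two that is at least $\max(t_{\rm mix},L^2)$. Let $\ell_{j+1}$ be the least power of two that is at least $(\log\ell_j)^{16}$. Fix a large constant $\ell_*$. We may assume $\ell_0\ge\ell_*$, since otherwise $L$ is bounded.

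Let $k\le m$ be maximal with $\ell_0,\dots,\ell_{k-1}\ge\ell_*$, and redefine $\ell_k=1$. For large $\ell_*$ we have $\log\ell_j\ge2\log\ell_{j+1}$ for $j<k$, so

$$\sum_{j<k}\frac1{\log\ell_j}\le\frac2{\log\ell_*}\le\frac1{20}.\tag7$$

For $j<k-1$ we have $\log\ell_{j+1}\le1+16\log\log\ell_j$. By induction, $\log\ell_j\le C\log^{(j+1)}N$ for $j<k$, with $C$ independent of $j$. If $k<m$, then $(\log\ell_{k-1})^{16}<\ell_*$. In both cases,

$$\log\ell_{k-1}\le C\log^{(m)}N.\tag8$$

We use only $k$ walkers. Put $\lambda=80dK_0\log\ell_{k-1}$, with the constant $K_0\ge1$ chosen below. Run each walker lazily for $\lceil48\lambda N/\ell_0\rceil$ periods of length $3\ell_0$. By (8), the total length is at most $CN\log^{(m)}N$.

**Certified visits.** Consider one walker. Its *level-0 blocks* are the middle thirds of the periods, and $\mathcal F_0$ records its positions at the ends of the periods. For $j\ge1$, its *level-$j$ blocks* are the intervals between consecutive multiples of $\ell_j$, and $\mathcal F_j$ records its positions at these multiples. Given $\mathcal F_j$, the pieces of path in distinct level-$j$ blocks are independent. The $\sigma$-algebra $\mathcal F_k$ determines the path.

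For $1\le j<k$, a level-$j$ block is *near $v$* if the walker is within distance

$$\rho_j=\ell_j^{1/2}(\log\ell_j)^{1/4}$$

of $v$ at both of its ends. A time is *interior* if it lies strictly inside a level-0 block and, for each $1\le j<k$, is at distance at least $\ell_j/\log\ell_j$ from the multiples of $\ell_j$.

A visit to $v$ at an interior time $t$ is *certified* if the following hold.

- **(a)** For each $1\le j<k$, the level-$j$ block containing $t$ is near $v$.
- **(b)** For each $1\le j<k$, the level-$(j-1)$ block containing $t$ has at most $\ell_j^{1/8}$ level-$j$ sub-blocks near $v$.
- **(c)** The level-$(k-1)$ block containing $t$ has at most $K_0$ visits to $v$.

Let $W_v$ count the certified visits to $v$, and put $\Lambda_j(v)=\mathbb E[W_v\mid\mathcal F_j]$.

**Lemma A.1.** *If $\ell_*$ and $K_0$ are large enough, then $\Lambda_0(v)\ge2\lambda$ for every $v$ and every outcome.*

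*Proof.* By (7), a level-0 block has at least $\ell_0/2$ interior times. Give the path in this block the stationary law, and condition on $X_t=v$ at an interior time $t$. The paths forwards and backwards from $t$ are then lazy walks from $v$.

By Azuma's inequality, (a) fails at level $j$ with probability at most $Ce^{-c\sqrt{\log\ell_j}}$. By (6), the expected number of level-$j$ blocks near $v$ within the level-0 block is at most

$$2+C\sum_{a\ge1}\rho_j^d(a\ell_j)^{-d/2}\le C(\log\ell_j)^{d/4}.$$

So (b) fails at level $j$ with probability at most $C(\log\ell_j)^{d/4}\ell_j^{-1/8}$. For large $\ell_*$, these two probabilities sum to at most $1/\log\ell_j$.

The expected number of visits to $v$ in the level-0 block is bounded, by (6) and $d\ge3$. Choose $K_0$ so that (c) fails with probability at most $1/4$. By (7), the visit is certified with probability at least $1/2$.

Under the stationary law the block thus has at least $\ell_0/(4N)$ certified visits in expectation. By (1), it has at least $\ell_0/(24N)$ in expectation given $\mathcal F_0$. Summing over periods proves the lemma. ∎

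Put $\delta_j=1/\log\ell_j$ for $j<k-1$, and $\delta_{k-1}=1/2$. Set $\theta_0=2\lambda$ and $\theta_{j+1}=(1-\delta_j)\theta_j$. Then $\theta_j\ge\lambda$ for $j<k$, and $\theta_k>0$. Say that the walker is *on course for $v$ at level $j$* if $\Lambda_j(v)\ge\theta_j$. At level 0 this always holds. At level $k$ it implies that the walker visits $v$.

**Lemma A.2.** *Let $0\le j<k$. Condition on $\mathcal F_j$, and suppose that the walker is on course for $v$ at level $j$. It fails to be on course at level $j+1$ with probability at most $\ell_j^{-10d}$. If $j\ge1$, this event depends only on the path in the level-$j$ blocks near $v$.*

*Proof.* Let $W_v(b)$ count the certified visits in a block $b$. Then

$$\Lambda_{j+1}(v)=\sum_{b\text{ of level }j}\xi_b,\qquad \xi_b=\mathbb E[W_v(b)\mid\mathcal F_{j+1}].$$

Conditions (a) and (b) at levels up to $j$ are determined by $\mathcal F_j$. All other conditions for a visit in $b$ concern only the path in $b$. Hence, given $\mathcal F_j$, each $\xi_b$ is a function of the path in $b$. The $\xi_b$ are independent, and their sum has mean $\Lambda_j(v)$. If $j\ge1$, then $\xi_b=0$ unless $b$ is near $v$.

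We use the Chernoff bound for independent variables in $[0,\eta]$: if their sum has mean $\Lambda$, it falls below $(1-\delta)\Lambda$ with probability at most $e^{-\delta^2\Lambda/(2\eta)}$.

If $j=k-1$, then (c) gives $\xi_b\le K_0$. The failure probability is at most $e^{-\lambda/(8K_0)}=\ell_j^{-10d}$.

If $j<k-1$, write $\ell=\ell_{j+1}$. By (a), only sub-blocks near $v$ contribute to $\xi_b$. By (6), a near sub-block with endpoints $x,y$ contributes at most

$$\sum_{t:\ \min(t,\ell-t)\ge\ell/\log\ell}\frac{\bar{\mathbf P}^t(x,v)\,\bar{\mathbf P}^{\ell-t}(v,y)}{\bar{\mathbf P}^\ell(x,y)}\le C\ell^{1-d/2}(\log\ell)^de^{C\sqrt{\log\ell}}\le\ell^{-3/8}.$$

By (b), it follows that $\xi_b\le\ell^{-1/4}\le(\log\ell_j)^{-4}$. The failure probability is at most $e^{-\lambda(\log\ell_j)^2/2}\le\ell_j^{-10d}$. ∎

**The coupling.** Sample levels 0 and 1 independently for the $k$ walkers. The probability that some walker is off course for some node at level 1 is at most $kN\ell_0^{-10d}\le1/2$. In that case, complete the walks independently.

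Otherwise we maintain the following invariant for $j=1,\dots,k$:

> Each node $v$ has $k-j+1$ designated walkers, all on course for $v$ at level $j$.

Suppose that it holds at level $j<k$. Let $\mu_i$ be the conditional law of walker $i$'s level-$(j+1)$ positions given its level-$j$ positions. Let $V_i$ be the set of nodes for which it is designated. For $v\in V_i$, let $B_v^i$ be the event that it is off course for $v$ at level $j+1$.

Join two nodes in $\Gamma$ when they are within distance $2\rho_j$. No block is near two distinct non-adjacent nodes, so Lemma A.2 gives the independence required in Theorem 3.1. We have $D\le\ell_j^d$ and $s=k-j+1\le\ell_j$, whence

$$\mu_i(B_v^i)\le\ell_j^{-10d}\le(24sD^4)^{-2}.$$

Sample level $j+1$ from the coupling in Theorem 3.1. Each node loses at most one designated walker. Remove that walker from its list, or an arbitrary one if none was lost. The invariant now holds at level $j+1$.

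At level $k$, every node has a walker that visits it. At each stage, given everything sampled so far, each walker's new positions have their correct conditional law given its own earlier positions. Every walker is therefore an exact lazy walk. The starting nodes were arbitrary, so restarting proves the upper bound. ∎

### A.7 Proof of Theorem 5.1 (lower bound)

We use two standard facts about simple random walk on $\mathbb Z^d$ (Lawler and Limic, 2010, Ch. 6).

- For $r\ge1$, a walk from $y$ hits the ball $B(x,r)$ with probability at most $C(r/|y-x|)^{d-2}$.
- (Harnack's inequality.) For large $r$, a nonnegative harmonic function on $B(x,2r)$ varies by a factor of at most $C_0$ on $B(x,r)$.

Fix a large constant $A$. A *cell* of radius $R\ge1$ consists of a *core* $B(x,R)$, an *inner ball* $B(x,AR)$ and an *outer ball* $B(x,A^2R)$. An *excursion* of the cell begins when the walk enters the inner ball and ends when it next leaves the outer ball. A *batch* is a collection of independent excursions, each started at a prescribed entrance point and conditioned on a prescribed exit point. Smaller cells are *packed* in a cell if their outer balls, together with their outer boundaries, are disjoint and lie in its core.

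**Lemma A.3.** *Let $u\ge1$. Consider a batch of at most $uR^{d-2}$ excursions of a cell of radius $R$, in which some cells of radius $r$ are packed.*

1. *Each excursion of the batch misses the core with probability at least $1/2$.*
2. *The number $Z$ of excursions of any one packed cell satisfies $\mathbb Ee^Z\le\exp(Cur^{d-2})$.*
3. *The packed cells receive at most $CuR^d/r^2$ excursions in total, except with probability $\exp(-2uR^{d-2})$.*
4. *Given the paths outside these smaller excursions, including their endpoints, the packed cells receive independent batches.*

*Proof.* The probability of a given exit point is harmonic in the outer ball. Consider an event determined by a stopping time at which the walk is in the inner ball. By the strong Markov property and Harnack's inequality, conditioning on the exit point multiplies its probability by at most $C_0$. This applies to hitting the core, and to starting an $n$th excursion of a packed cell.

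For (1), the conditional probability of hitting the core is at most $CA^{2-d}\le1/2$.

For (2), an unconditioned excursion reaches the inner ball of the small cell with probability at most $C(r/R)^{d-2}$. After each small excursion it returns with probability at most $CA^{2-d}\le1/4$. So the count $Z'$ due to one conditioned excursion satisfies $\Pr(Z'\ge n)\le C(r/R)^{d-2}4^{-n}$ for $n\ge1$. Hence $\mathbb Ee^{Z'}\le1+C(r/R)^{d-2}$. Multiply over the batch.

For (3), use the martingale $|X_t|^2-t$. Each small excursion has expected duration at least $r^2$, and the expected time to leave the large outer ball is at most $CR^2$ from any point. Small excursions are disjoint in time, so their expected number is at most $C(R/r)^2$. By Markov's inequality and the strong Markov property, there is an integer $n_0=O((R/r)^2)$ such that the total count $Z''$ due to one conditioned excursion satisfies $\Pr(Z''\ge in_0)\le C_02^{-i}$ for all $i\ge1$. Thus $\mathbb Ee^{Z''/(2n_0)}\le C$. Multiply over the batch and apply Markov's inequality.

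Part (4) holds because the probability of a path is the product of its step probabilities. ∎

For a large constant $K$, define

$$r_0(u)=1,\qquad r_j(u)=\exp\big(K^2ju\,r_{j-1}(Kju)^{d-2}\big).$$

**Lemma A.4.** *Let $j\ge0$, $u\ge1$ and $R\ge r_j(u)$. For a cell of radius $R$, there is a family of subsets of the core, called $j$-sparse, with the following properties.*

1. *Subsets of $j$-sparse sets are $j$-sparse.*
2. *No union of $j$ sets of the family is the whole core.*
3. *For any batch of at most $uR^{d-2}$ excursions, the visited part of the core is $j$-sparse except with probability $\exp(-uR^{d-2})$.*

*Proof.* For $j=0$, take all subsets. For $j\ge1$ we use induction. Put

$$r=r_{j-1}(Kju),\qquad w=\tfrac13Kju\,r^{d-2},\qquad n=\lceil e^w\rceil,\qquad\rho=10A^2nr .$$

For large $K$ we have $ju\le w$, $\rho\le e^{2w}$ and $R\ge e^{3Kw}$. We can therefore pack $n'\ge c(R/\rho)^d$ *middle* cells of radius $\rho$ in the given cell, and

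$$n'\ge2juR^{d-2}.\tag9$$

In each middle cell, pack $n$ *small* cells of radius $r$. Give each small cell the $(j-1)$-sparse family for the parameter $Kju$.

Call a set *thin* in a middle cell if it misses the core of at least one of its small cells, and meets every one of its small cores in a $(j-1)$-sparse set. Call a set *$j$-sparse* if it fails to be thin in fewer than $n'/j$ middle cells. Property 1 is clear.

Any $j$ such sets are all thin in some common middle cell. The first set misses a small core there. By induction, the other $j-1$ sets do not cover that core. This proves property 2.

It remains to prove property 3. By Lemma A.3(3), except with probability $\exp(-2uR^{d-2})$, the middle cells receive at most $Cu\rho^{d-2}n'$ excursions in total. Then all but $n'/(4j)$ of them receive at most $C_1ju\rho^{d-2}$ each, where $C_1$ does not depend on $K$. Call a middle cell *light* if its count obeys this last bound.

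Consider the batch of a light middle cell. For large $K$, Lemma A.3(2) shows that the count $Z$ of each of its small cells satisfies $\mathbb Ee^Z\le e^{w/2}$. We make three estimates, using Lemma A.3(4) in the first and third.

- A small cell has $Z>3w$ with probability at most $e^{-5w/2}$. If $Z\le3w=Kju\,r^{d-2}$, the visited part of its core fails to be $(j-1)$-sparse with probability at most $e^{-3w}$.
- By Markov's inequality, more than half of the small cells have $Z>w$ with probability at most $2e^{-w/2}$.
- The cores of the small cells with $Z\le w$ are missed independently, each with probability at least $2^{-w}$.

The visited set therefore fails to be thin in this middle cell with probability at most

$$n\big(e^{-5w/2}+e^{-3w}\big)+2e^{-w/2}+(1-2^{-w})^{n/2}\le\frac1{100j},$$

where we used $w\ge Kj/3$.

By Lemma A.3(4), these failures are conditionally independent across light middle cells. The probability that at least $n'/(2j)$ of them fail is at most $(e/50)^{n'/(2j)}\le e^{-n'/j}$. By (9), this is at most $\exp(-2uR^{d-2})$.

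So the visited set is thin in all but $3n'/(4j)$ middle cells, except with probability $2\exp(-2uR^{d-2})\le\exp(-uR^{d-2})$. ∎

**Completing the proof.** Take $K\ge\max(d,8A^2)$ large, and put

$$u=\frac{\log^{(m)}N}{d^2K(Km)^m}.$$

If $u<1$, the claimed bound follows from $\mathcal C_m\ge(N-1)/m$, provided the constant in the theorem is large enough. Assume $u\ge1$.

We first show that $r_m(u)\le L/K$. Set $u_m=u$ and $u_{j-1}=Kju_j$, so that every $u_j$ is at most $U:=(Km)^mu$. Put $y_j=dKU\,r_j(u_j)^{d-2}$. The recursion for $r_j$ and the bound $dKU\le e^{2KU}$ give $y_j\le e^{y_{j-1}}$. Also $y_0=(\log^{(m)}N)/d$. Writing $\exp^{(m)}$ for the iterated exponential,

$$Kr_m(u)\le y_m\le\exp^{(m)}(y_0)\le\big(\exp^{(m)}(dy_0)\big)^{1/d}=N^{1/d}=L .$$

The third inequality follows by induction from $z^d\ge dz$ for $z\ge2$.

Place a cell of radius $R=L/(8A^2)\ge r_m(u)$ in the torus, with the starting node outside its outer ball. This ball and its boundary embed in $\mathbb Z^d$. Let $M=\lfloor uR^{d-2}\rfloor$.

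For one walker, the first $M$ excursions form a batch once we condition on their endpoints. By Lemma A.4, the part of the core that they visit is $m$-sparse except with probability $e^{-M}$.

By Doob's inequality, each excursion lasts at least $R^2$ steps with probability at least $1/2$, given the past. The first $M$ excursions therefore take at least $MR^2/4\ge cuN$ steps, except with probability $e^{-M/8}$.

The assumption $u\ge1$ forces $m\le\log N$ and makes $L$ large, while $M\ge cL$. Hence $2me^{-M/8}\le1/2$. By a union bound, under any coupling, with probability at least $1/2$ all $m$ walkers have visited $m$-sparse subsets of the core at time $cuN$. On this event some node of the core is unvisited. Therefore

$$\mathcal C_m(\mathbb Z_L^d)\ge\tfrac12cuN\ge(Cm)^{-m}N\log^{(m)}N .\qquad∎$$
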